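# THE MATRIX-VECTOR COST OF FIXING ONE VARIABLE IN THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A cycle of the modulus algorithm multiplies repeatedly by $D=(I+M)^{-1}(I-M)$ in order to find one variable that vanishes at the solution. For problems of order $m$ with $\|D\|_2\le\theta<1$, van Bokhoven and Kappel and Watson prescribe about $\ln m/(2\ln(1/\theta))$ multiplications. This paper proves that their count is optimal among deterministic algorithms that access $M$ through such products, up to an additive term depending only on $\theta$. The lower bound holds for symmetric positive definite $M$, even when arbitrary functions of $M$ may be applied to vectors. For matrices that need not be symmetric, fixed $\theta$, and sufficiently large order, the best worst-case failure probability of a randomized algorithm using $N$ products is shown to be $\theta^{2N}$, up to a factor polynomial in $N$.

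**Key Words:** linear complementarity problem, modulus algorithm, sign identification, matrix-vector complexity, lower bound, randomized algorithm.

## 1. INTRODUCTION.

The linear complementarity problem $(q,M)$, with data $M\in R^{m\times m}$ and $q\in R^m$, asks for a solution of

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad y^tx=0 .$$

Its theory and applications are described in [4]. The combinatorial part of the problem is to decide which member of each pair $x_i,y_i$ vanishes.

The modulus algorithm of van Bokhoven [15] makes these decisions one at a time. Kappel and Watson [9] extended it to a class of nonsymmetric matrices and gave a block version. Suppose that $D=(I+M)^{-1}(I-M)$ has Euclidean norm at most $\theta<1$. A cycle of either algorithm takes

$$N_{KW}=\left\lceil\frac{\ln(1+\sqrt m)+\ln\frac{1+\theta}{1-\theta}}{\ln(1/\theta)}\right\rceil \tag{1}$$

steps of a fixed point iteration, after which at least one variable can be set to zero. The experiments in [9] suggested that (1) may be unnecessarily large. That paper closes with two questions: how the failure rate depends on the number of steps, and whether the iteration can be accelerated.

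Later work has improved the algorithms. Hadjidimos and Tzoumas [7] optimized a scalar parameter, and Bai [1] introduced matrix splittings; see [10] for a survey. Under bounds on the maximum norm of $D$, signs can be identified by the methods of Radons and Rump [13] and Chen and Xia [3]. In statistics, fixing variables before a problem has been solved is known as safe screening [6].

Lower bounds are known for approximating an entire solution vector. For linear systems they are due to Nemirovsky [11] in the deterministic case, and to Dereziński, Epperly and Meyer [5] and Shamir [14] in the randomized case. Contraction mappings are treated by Park and Ryu [12] and Jang and Ryu [8]. These results do not bound the cost of a cycle, which need only produce the sign of one component, chosen by the algorithm. We know of no earlier lower bound of order $\ln m/\ln(1/\theta)$ for that task.

This paper addresses both questions of [9] for a single cycle, in the worst case, and for algorithms that see the matrix only through its action on vectors. Section 3 finds the exact threshold for the rule used in the modulus algorithm. Section 4 contains the main result: no deterministic algorithm improves (1) by more than a term depending only on $\theta$, even for symmetric positive definite matrices. Section 5 determines the exponential rate at which the best failure probability decreases with the number of products, for fixed $\theta$, large order, and matrices that need not be symmetric. For symmetric matrices that rate is determined within a factor of two.

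## 2. NOTATION.

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The coordinate vectors are $e_i$, the vector of ones is $\mathbf 1$, and $|z|$ is taken componentwise. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

Fix $0<\theta<1$. Let $\mathcal G(m,\theta)$ consist of the problems $(q,M)$ of order $m$ for which $I+M$ is invertible and $\|D\|\le\theta$. Every matrix $D$ with $\|D\|\le\theta$ occurs, with $M=(I+D)^{-1}(I-D)$. Let $\mathcal S(m,\theta)$ be the subclass with $M$ symmetric. Up to a positive scalar factor, its matrices are the symmetric positive definite matrices with condition number at most

$$\kappa=\left(\frac{1+\theta}{1-\theta}\right)^2 .$$

By [9, Theorem 1 and Lemma 2], a problem in $\mathcal G(m,\theta)$ has the unique solution $x=|z^*|+z^*$, $y=|z^*|-z^*$, where $z^*$ is the unique solution of

$$z=D|z|+b,\qquad b=-\tfrac12(I+D)q. \tag{2}$$

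The fixed point iteration is $z^{(0)}=0$, $z^{(n+1)}=D|z^{(n)}|+b$.

An *algorithm* receives $m$, $\theta$ and $q$, and makes adaptively chosen queries about the matrix. All other computation is free. Two kinds of query are considered.

a) A *product* returns $Dv$ or $D^tv$ for a chosen vector $v$. This is equivalent to one linear solve with $I+M$ or its transpose. The vector $z^{(N)}$ costs $N$ products, including the one that forms $b$.

b) A *spectral query*, defined for symmetric $M$, returns $\varphi(M)v$ for a chosen $v$ and for all real functions $\varphi$ at once. In particular it returns $Mv$, $Dv$, and $(\omega I+M)^{-1}v$ for every $\omega>0$.

The algorithm answers with an index $i$ and one of the assertions $z_i^*\ge0$ (that is, $y_i=0$) and $z_i^*\le0$ (that is, $x_i=0$). It *fails* if the assertion is false. Randomized algorithms are assumed to be measurable.

## 3. THE EXACT THRESHOLD FOR THE MODULUS ALGORITHM.

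The two elementary theorems of this section supply the upper bounds against which the later results are measured, and settle the case of the modulus algorithm itself.

**Theorem 1.**

Let $(q,M)\in\mathcal G(m,\theta)$, $q\ne0$, $N\ge1$, and $z=z^{(N)}$. Then $z\neq 0$, and the following hold.

a) If $|z_i|>\theta^N\|z\|$, then $z_iz_i^*>0$.

b) If $m\theta^{2N}<1$, then $z_iz_i^*>0$ for every component $z_i$ of largest magnitude.

c) If $i$ is drawn with probability $z_i^2/\|z\|^2$, then $z_iz_i^*>0$ with probability at least $1-\theta^{2N}$.

**Proof:**

The iteration is a contraction with constant $\theta$, so $\|z-z^*\|\le\theta^N\|z^*\|$, where $z^*\ne0$. Thus $z\ne0$, and the angle $\alpha$ between $z$ and $z^*$ is acute with $\sin\alpha\le\theta^N$. Let $z'$ be obtained from $z$ by setting to zero the components with $z_iz_i^*\le0$. Then

$$\|z\|\|z^*\|\cos\alpha=z^tz^*\le (z')^tz^*\le\|z'\|\|z^*\|.$$

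Consequently

$$\sum_{i:\,z_iz_i^*\le0}z_i^2\le\|z\|^2\sin^2\alpha\le\theta^{2N}\|z\|^2 .$$

This gives a) and c). Part b) follows from a), since $\|z\|_\infty\ge\|z\|/\sqrt m$.

Q.E.D.

When $q=0$ every answer is correct. Hence $\lfloor\ln m/(2\ln(1/\theta))\rfloor+1$ products always suffice.

**Theorem 2.**

If $N\ge1$ and $m\theta^{2N}>1$, there is a problem in $\mathcal S(m,\theta)$ for which $z^{(N)}$ has a unique component of largest magnitude, and its sign is opposite to that of the corresponding component of $z^*$.

**Proof:**

Put $u=(\mathbf 1-e_1)/\sqrt{m-1}$, and write $(\alpha,\beta)$ for $\alpha u+\beta e_1$. In this plane the modulus sends $(\alpha,\beta)$ to $(|\alpha|,|\beta|)$. Let $\rho=\theta^N$, and let $Q$ be the rotation through $\phi=N^{-1}\arccos\rho$. Define $D=\theta Q\,\mathrm{diag}(1,-1)$ on the plane and $D=0$ on its orthogonal complement. This matrix is symmetric and has norm $\theta$.

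Choose $b$ so that $z^*=(1,0)$. In the quadrant $\alpha\ge0\ge\beta$ one has $D|z|=\theta Qz$. By induction,

$$z^{(n)}=(1-\theta^n\cos n\phi,\ -\theta^n\sin n\phi),\qquad 0\le n\le N.$$

The first component of $z^{(N)}$ in $R^m$ is therefore $-\rho\sqrt{1-\rho^2}$, and the others equal $(1-\rho^2)/\sqrt{m-1}$. The first is strictly largest in magnitude because $m\rho^2>1$. By continuity it remains largest and negative when $b$ is changed so that $z^*=u+\delta e_1$, for small $\delta>0$.

Q.E.D.

## 4. A LOWER BOUND FOR ALL DETERMINISTIC ALGORITHMS.

Theorem 2 does not exclude a better iteration or a better rule for selecting the component. To exclude these, the matrix will be constructed while the algorithm runs, by the classical resisting oracle method (see [11]).

There are two additional difficulties. The sign of *every* component must remain undecided, which requires answers whose entries are all small. Also, an algorithm may spend its queries on approximating $z^*$, on studying one component, or on mixtures of the two. A determinant inequality will show that these activities draw on a single budget.

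The first lemma is the familiar extreme point argument used, for example, by Beck and Fiala [2].

**Lemma 1.**

A subspace of $R^m$ of dimension $d\ge1$ contains a unit vector $w$ with $\|w\|_\infty\le1/\sqrt d$.

**Proof:**

A vertex of the intersection of the subspace with $[-1,1]^m$ has at least $d$ components equal to $\pm1$. Normalize it.

Q.E.D.

**Lemma 2.**

Let $T\in R^{m\times m}$ be invertible with $\|T\|\le1$, and let $g$ be a unit vector. Then for all $u$,

$$|\det T|\,\|T^{-t}u\|\le\|u\|\,\|Tg\|+|g^tu|.$$

**Proof:**

First let $u$ be a unit vector, and complete it to an orthonormal basis $u,u_2,\dots,u_m$. The vector $T^{-t}u$ is orthogonal to $Tu_2,\dots,Tu_m$ and has inner product $1$ with $Tu$. So the distance from $Tu$ to their span is $1/\|T^{-t}u\|$, and $|\det T|\,\|T^{-t}u\|$ is the $(m-1)$-dimensional volume that they generate.

By Hadamard's inequality this volume is at most $\prod_{k\ge2}\|Tu_k\|\le1$. If $u\perp g$, the choice $u_2=g$ bounds it by $\|Tg\|$. A general $u$ is now split into its components along $g$ and orthogonal to $g$.

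Q.E.D.

Let $S$ be the diagonal matrix whose first $\lfloor m/2\rfloor$ diagonal entries are $1$ and whose others are $-1$. Consider vectors $v_0,w_0,\dots,v_K,w_K$ such that

$$v_0,w_0,\dots,v_K,w_K\ \text{are orthonormal},\qquad Sw_n\perp v_l,w_l\quad(l\le n). \tag{3}$$

Let $W$ be the span of all these vectors, and $Y$ the span of the $w_n$. Since $S$ is symmetric, $SY\perp Y$. Call $D$ *admissible* if it is symmetric, $\|D\|\le\theta$, and

$$Dv_n=\theta w_n,\qquad Dw_n=\theta v_n\qquad(0\le n\le K). \tag{4}$$

For $u\in R^m$ and $\tau\in\{\theta,1/\theta\}$, define

$$u_{-1}=u,\qquad t_n=v_n^tu_{n-1},\qquad u_n=u_{n-1}+t_n(\tau Sw_n-v_n). \tag{5}$$

This recursion defines four linear maps:

$$\tau=\theta:\qquad Au=u_K,\quad Fu=u+\theta\sum_{n=0}^K t_nSw_n;$$

$$\tau=1/\theta:\qquad Cu=u_K,\quad Gu=-\theta^{-1}\sum_{n=0}^K t_nw_n .$$

**Lemma 3.**

Assume (3), and put $P=\theta^{-(K+1)}$.

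a) For admissible $D$ and all $u$, $\ (S-D)Fu=Su-DAu$ and $(S-D)Gu=u-Cu$.

b) If $u\perp Y$, then $Au$ and $Cu$ are orthogonal to $W$.

c) If $u=Sw_l$ or $u\perp Y+SY$, then $\|u_n\|^2=\|u_{n-1}\|^2+(\tau^2-1)t_n^2$ for all $n$. In the first case $t_n=0$ for $n\le l$.

d) If $u\perp Y+SY$ and $\|u\|\le1$, then $\|Cu\|\le P\,(\|ASw_0\|+|v_0^tu|)$.

**Proof:**

By (4),

$$(S-D)(\theta Sw_n)=-D(\theta Sw_n-v_n),\qquad (S-D)(-\theta^{-1}w_n)=-(\theta^{-1}Sw_n-v_n).$$

Multiplying by $t_n$ and summing gives a).

The increment in (5) is orthogonal to $Y$ and to $v_0,\dots,v_{n-1}$, and it makes $u_n$ orthogonal to $v_n$. This gives b).

If $u=Sw_l$, then (3) gives $t_n=0$ for $n\le l$. In all remaining cases of c), $u_{n-1}$ is a combination of $u$ and the vectors $v_k,Sw_k$ with $k<n$, and so $u_{n-1}\perp Sw_n$. Let $H_n$ be the reflection that exchanges $v_n$ and $Sw_n$ and fixes the vectors orthogonal to both. Then

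$$u_n=H_n\big(I+(\tau-1)v_nv_n^t\big)u_{n-1}, \tag{6}$$

which proves c).

Finally put $T_n=H_n(I+(\theta-1)v_nv_n^t)$ and $T=T_K\cdots T_0$. Then $\|T\|\le1$ and $|\det T|=1/P$. The matrix in (6) is $T_n$ when $\tau=\theta$, and $T_n^{-t}$ when $\tau=1/\theta$. Hence $Cu=T^{-t}u$ for $u\perp Y+SY$. Also $T_0v_0=\theta Sw_0$, so $Tv_0=\theta ASw_0$. Part d) follows from Lemma 2 with $g=v_0$.

Q.E.D.

**Theorem 3.**

Suppose that

$$\sqrt m\,(1-\theta)\,\theta^{N+3}\ge70. \tag{7}$$

Then every deterministic algorithm that makes at most $N$ spectral queries fails on some problem in $\mathcal S(m,\theta)$.

**Proof:**

Assume that exactly $N$ queries are made. Put

$$K=N+1,\quad P=\theta^{-(K+1)},\quad h=\frac1{1-\theta},\quad \varepsilon=\frac{2hP}{\sqrt m},\quad \gamma=\frac{\sqrt m}{20h}.$$

From (7) and the inequalities $K+1\le\sum_{n=0}^K\theta^{-n-1}\le hP$, it follows that

$$\frac{2(K+1)}{\sqrt m}\le\varepsilon\le\frac1{35},\qquad \theta\gamma\ge3.5P. \tag{8}$$

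*Answering the queries.* The pairs $v_n,w_n$ are chosen in order, beginning with $v_0=\mathbf 1/\sqrt m$. The rule for $w_n$ is given below. Let $W_n$ be the span of the pairs with indices at most $n$. Once $w_0$ is known, set

$$b=S\mathbf 1+(\gamma-\theta\sqrt m)w_0 .$$

Thus $b=(S-D)\mathbf 1+\gamma w_0$ for every admissible $D$.

At step $n\ge1$ a vector is presented, and $v_n$ is taken to be a unit vector orthogonal to $W_{n-1}$ such that the presented vector lies in $W_{n-1}+Rv_n$. By (4), $W_n$ is invariant under $D$, and the restriction of $D$ to it is determined. So the action of every function of $M$ on the presented vector is determined.

At step 1 the presented vector is $b$. This determines $q=-2(I+D)^{-1}b$, which is given to the algorithm. Its queries are presented at steps $2,\dots,K$. All admissible matrices therefore produce the same input, the same replies, and the same final answer. It suffices to show that, for every $i$, both $z_i^*>0$ and $z_i^*<0$ occur among admissible matrices.

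*Choice of $w_n$.* Run (5) with $u=Sw_0$ and $\tau=\theta$, and let

$$f_n=Sw_0+\theta\sum_{l=1}^n t_lSw_l .$$

This vector is known after step $n$. Lemma 3c), applied to the pairs chosen so far, gives $|t_l|\le1$ and $(1-\theta^2)\sum t_l^2\le1$. Hence $\|f_n\|^2\le1/(1-\theta^2)\le h^2$.

At step $n\geq1$, forbid the coordinates at which $f_{n-1}$ exceeds $3h/\sqrt m$ in magnitude. There are at most $m/9$ of them. At step 0 forbid none. In each of the two eigenspaces of $S$, consider the vectors that vanish at the forbidden coordinates and are orthogonal to $v_0,\dots,v_n,w_0,\dots,w_{n-1}$. By (8), they form a subspace of dimension at least

$$\frac{m-1}2-\frac m9-(2K+1)\ge\frac m8 .$$

Lemma 1 gives vectors $w^+,w^-$ in these two subspaces, each of length $1/\sqrt2$ and with entries at most $2/\sqrt m$ in magnitude. Set $w_n=w^++w^-$. Then $Sw_n=w^+-w^-$, so (3) holds, and

$$\|w_n\|_\infty\le 2/\sqrt m. \tag{9}$$

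A component of $f_{n-1}$ changes only if its magnitude is at most $3h/\sqrt m$, and then by at most $2/\sqrt m$. Hence $\|f_n\|_\infty\le5h/\sqrt m$ for all $n$. Write $f=f_K=FSw_0$ and $a=ASw_0$. By Lemma 3,

$$(S-D)f=w_0-Da,\qquad \gamma\|f\|_\infty\le\tfrac14,\qquad a\perp W,\qquad \|a\|\ge\theta^K\ge 1/P. \tag{10}$$

*The first sign.* Let $D$ vanish on $W^\perp$. Then $\mathbf 1+\gamma f>0$ and $(S-D)(\mathbf 1+\gamma f)=b$. So $z^*=S(\mathbf 1+\gamma f)$, and $z_i^*$ has the sign of $S_{ii}$ for every $i$.

*The opposite sign.* Fix $i$, and put $\sigma=S_{ii}$. Orthogonal projection onto $Y$ and $SY$ gives

$$e_i=r+\sigma Sr+r',\qquad r=\sum_{l=0}^K(w_l)_i\,w_l,\qquad r'\perp Y+SY .$$

Here $\|r'\|\le1$, and $v_0^tr'=1/\sqrt m$ because $v_0\perp Y+SY$. Define

$$a'=ASr,\qquad c=C(e_i-r),\qquad d=FSr+G(e_i-r).$$

By Lemma 3, $a'$ and $c$ are orthogonal to $W$, and every admissible $D$ satisfies

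$$(S-D)d=e_i-Da'-c. \tag{11}$$

For the starting vectors $Sw_l$ and $r'$, Lemma 3c) shows that $|t_n|\le1$ when $\tau=\theta$, and $|t_n|\le\theta^{-n}$ when $\tau=1/\theta$. Together with (8) and (9), it gives

$$\|ASw_l\|\le1,\qquad \|CSw_l\|\le\theta^{l-K},\qquad \|FSw_l\|_\infty,\ \|GSw_l\|_\infty,\ \|Gr'\|_\infty\le\varepsilon .$$

The $K+1$ coefficients $(w_l)_i$ are at most $2/\sqrt m$ in magnitude. Summing over $l$ yields

$$\|a'\|\le\varepsilon,\qquad \|CSr\|\le\varepsilon,\qquad \|d\|_\infty\le\varepsilon+2\varepsilon^2\le2\varepsilon .$$

Lemma 3d) gives $\|Cr'\|\le P\|a\|+P/\sqrt m$, and therefore

$$\|c\|\le P\|a\|+2\varepsilon. \tag{12}$$

Now set

$$\lambda=\frac{2\sigma(1+\gamma\, e_i^tf)}{1-2\sigma\, e_i^td},\qquad p=\mathbf 1+\gamma f+\lambda d .$$

Then $|\lambda|\le2.5/(1-4\varepsilon)\le3$, every component of $p$ is at least $\frac34-6\varepsilon>0$, and $\lambda=2\sigma p_i$. Hence $z=Sp-\lambda e_i$ satisfies $|z|=p$ and $z_i=-\sigma p_i$. By (10) and (11),

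$$z-D|z|=b-D(\gamma a+\lambda a')-\lambda c. \tag{13}$$

Both $\gamma a+\lambda a'$ and $\lambda c$ lie in $W^\perp$. Since $P\|a\|\ge1$, (8) and (12) imply

$$\|\lambda c\|\le3.2\,P\|a\|,\qquad \theta\|\gamma a+\lambda a'\|\ge3.5\,P\|a\|-3\varepsilon\ge3.4\,P\|a\| .$$

So some symmetric orthogonal map of $W^\perp$, multiplied by a scalar in $[0,\theta]$, sends $\gamma a+\lambda a'$ to $-\lambda c$. Take this as the restriction of $D$ to $W^\perp$. The resulting matrix is admissible, and (13) shows that $z^*=z$. Its $i$th component has sign $-\sigma$.

Q.E.D.

**Corollary 1.**

Let $N^*(m,\theta)$ be the least worst-case number of queries of a deterministic algorithm that never fails. For spectral queries on $\mathcal S(m,\theta)$, and for products on either class,

$$\frac{\ln m}{2\ln(1/\theta)}-\frac{\ln\big(70/(1-\theta)\big)}{\ln(1/\theta)}-3\ <\ N^*(m,\theta)\ \le\ \frac{\ln m}{2\ln(1/\theta)}+1 .$$

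In particular, $N_{KW}-N^*$ is bounded by a function of $\theta$ alone. If $\kappa\to\infty$ and $\ln\kappa=o(\ln m)$, then $N^*\sim\frac14\sqrt\kappa\,\ln m$.

**Proof:**

The upper bound is Theorem 1b). The lower bound states that (7) is false for $N=N^*$. For the last assertion, use $\ln(1/\theta)\sim2/\sqrt\kappa$ and $1/(1-\theta)=(\sqrt\kappa+1)/2$.

Q.E.D.

Every admissible matrix has the eigenvalues $\pm\theta$. The lower bound therefore persists if the algorithm is told the extreme eigenvalues of $M$.

## 5. THE TRADEOFF BETWEEN WORK AND FAILURE RATE.

By Theorem 1c), the cost no longer grows with $m$ if occasional failure is tolerated. This section shows that the failure rate $\theta^{2N}$ obtained there has the best possible exponent on $\mathcal G(m,\theta)$. A resisting oracle cannot be used, since the problem must not depend on the random choices of the algorithm. Instead, a random orthogonal matrix is altered so as to reverse one sign, in a way that $N$ products do not detect.

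Throughout the section $\theta$ is fixed and $N$ is large. Constants in $O$ and $\Theta$, and rates in $o$, depend only on $\theta$. The auxiliary symbols of Section 4 are released. Let $n$ be the least even integer not below $N^{24}\theta^{-2N}$, and put

$$\ell=\ln n,\quad L=\left\lceil\frac{\ell}{\ln(1/\theta)}\right\rceil,\quad \varepsilon=\frac{\ell^3}{\sqrt n},\quad \eta=\ell^{-7},\quad \gamma=\frac{\sqrt n}{\ell^4}.$$

Then $\ell=\Theta(N)$, $2N\le L=O(\ell)$, and $\theta^L\le1/n$.

Let $H=\mathbf 1^\perp\subset R^n$. Let $U$ be an orthogonal matrix that fixes $\mathbf 1$ and is Haar distributed on $H$. An *exploration* is a sequence of rounds. A forward round applies $U$, and a backward round applies $U^{-1}$, to at most two vectors of $H$. The type of a round and its vectors depend on the replies in earlier rounds and on independent random choices.

Let $V$ be the span of the forward arguments and the backward replies, and let $W=UV$. We use the following standard fact; see [5, Theorem 3.1] for the forward case.

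> **(H)** Given the record of an exploration, $U$ is known on $V$ and is a uniformly random isometry from $H\cap V^\perp$ onto $H\cap W^\perp$.

It follows by induction on the queries. By invariance, a uniformly random isometry, conditioned on the image or the preimage of a given vector, is uniform between the remaining orthogonal complements.

**Lemma 4.**

Let $g\in H$ be a fixed unit vector and $0\le s\le2L$. Consider an exploration of at most $2L$ rounds. If it always has at most $s$ forward rounds, then $\|\Pi_VU^sg\|\le\varepsilon$ with probability at least $1-n^{-9}$. If it always has at most $s$ backward rounds, the same holds for $\|\Pi_WU^{-s}g\|$.

**Proof:**

By symmetry it suffices to prove the first statement. Append $s$ forward rounds with arguments $g,Ug,\dots,U^{s-1}g$. Orthogonalizing round by round gives orthonormal systems $\{v_k\}$ and $\{w_k\}$ of size $O(\ell)$, with $w_k=Uv_k$.

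In a forward round the new $v_k$ are determined by the past. By (H), each new $w_k$ is then conditionally uniform on the unit sphere of a subspace of dimension at least $n/2$. In a backward round the roles are exchanged. Such a uniform vector has inner product $O(\sqrt{\ell/n})$ with a given unit vector, except with probability $n^{-10}$.

Give an index level $0$ if it arises in a backward round, and level $p$ if it arises in the $p$th forward round. Except with probability $n^{-9}$, all of the following are $O(\sqrt{\ell/n})$:

1) $v_k^tg$, when $k$ has level $0$;

2) $v_k^tw_l$, when the level of $l$ is positive and at least the level of $k$.

To verify 2), note that if $k$ arises no later than the round of $l$, then $w_l$ is drawn with $v_k$ already determined. Otherwise $k$ must arise in a later backward round, and $v_k$ is drawn with $w_l$ already determined.

Let $\delta_p$ be the length of the projection of $U^pg$ onto the span of the $v_k$ of level at most $p$. By 1), $\delta_0=O(\ell/\sqrt n)$. For $p<s$, the vector $U^pg$ lies in the span of all the $v_l$, so

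$$U^{p+1}g=\sum_l(v_l^tU^pg)\,w_l .$$

The terms of level at most $p$ have a sum of length $\delta_p$. By 2), the other terms contribute $O(\ell^{3/2}/\sqrt n)$ to $\delta_{p+1}$. Hence $\delta_s=O(\ell^{5/2}/\sqrt n)\le\varepsilon$. The original space $V$ is spanned by vectors of level at most $s$, which completes the proof.

Q.E.D.

**Theorem 4.**

For each $\theta\in(0,1)$ there is an $N_0$ such that the following hold for $N\ge N_0$.

a) If $m\ge N^{26}\theta^{-2N}$, then every randomized algorithm using at most $N$ products fails on some problem in $\mathcal G(m,\theta)$ with probability at least $N^{-26}\theta^{2N}$.

b) If $m\ge N^{26}\theta^{-4N}$, then every randomized algorithm using at most $N$ spectral queries fails on some problem in $\mathcal S(m,\theta)$ with probability at least $N^{-26}\theta^{4N}$.

**Proof:**

We first treat products in order $n$, and assume that exactly $N$ are used. Fix $g\in H$ with entries $\pm1/\sqrt n$, and take

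$$D=\theta U,\qquad q=-2\,\frac{1-\theta}{1+\theta}\,\mathbf 1-\gamma g .$$

The input $q$ does not depend on $U$, and a product amounts to one application of $U$ or $U^{-1}$ in $H$. By (2),

$$u:=(I-D)^{-1}b=\mathbf 1+\gamma\Big(\tfrac12g+\sum_{k\ge1}\theta^kU^kg\Big). \tag{14}$$

Write $P_0$ for probability over $U$ and the random choices of the algorithm.

*A typical matrix.* Let $\bar e_i$ be the normalized projection of $e_i$ onto $H$, so that $\|\bar e_i-e_i\|=O(n^{-1/2})$. Apply Lemma 4 to explorations consisting of one forward query. Except with probability $n^{-6}$,

$$|v^tU^kw|\le\varepsilon\quad\text{for all } v,w\in\{g,\bar e_1,\dots,\bar e_n\},\quad 1\le|k|\le2L. \tag{15}$$

In that case $\|U^kg\|_\infty\le\varepsilon$ and $\|U^k\bar e_i\|_\infty\le\varepsilon$ for these $k$. The terms with $k>L$ in the sum (14) total $O(1/n)$. So $\|u-\mathbf 1\|_\infty=O(\gamma\varepsilon)=O(1/\ell)$, and $z^*=u>0$.

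If the algorithm asserts a nonpositive sign with $P_0$-probability at least $1/2$, it fails with probability at least $1/3$. Otherwise there are $j$ and $s$ for which the event

$$E=\{\text{it uses } s \text{ products with } D \text{ and } N-s \text{ with } D^t,\text{ and asserts } z_j^*\ge0\}$$

satisfies

$$P_0(E)\ge\frac1{2n(N+1)}. \tag{16}$$

Fix these values, and put

$$e=\bar e_j,\qquad a=U^sg,\qquad c=U^{-(N-s)}e,\qquad X=c^tUa .$$

*An alteration that is not detected.* Consider two explorations, each with $s$ forward and $N-s$ backward rounds. The first computes the chains $Ug,\dots,U^sg$ and $U^{-1}e,\dots,U^{-(N-s)}e$. Call its record $\mathcal A$.

The second runs the algorithm, and adds to each of its queries the next query of the chain of the same direction. If the algorithm is about to exceed either quota, it is stopped and the chains are completed without it. Call this record, including the random choices, $\mathcal T$. It determines both $\mathcal A$ and the event $E$.

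Call either record *good* if its spaces satisfy $\|\Pi_Va\|\le\varepsilon$ and $\|\Pi_Wc\|\le\varepsilon$. By Lemma 4, each record is good with probability at least $1-2n^{-9}$. By (H), the conditional law of $X$ given a good record is that of

$$\mu+\beta Z_d,\qquad \mu=(\Pi_Wc)^tU\Pi_Va,\qquad \beta=\|a-\Pi_Va\|\,\|c-\Pi_Wc\| .$$

Here $|\mu|\le\varepsilon^2$, $1-\varepsilon^2\le\beta\le1$, and $Z_d$ is a coordinate of a uniform unit vector in dimension $d=n-O(N)$. The density of $Z_d$ is $\psi_d(t)=k_d(1-t^2)^{(d-3)/2}$, with $k_d\sim\sqrt{d/(2\pi)}$.

For $t$ in the interval $J=[-2\eta,-\eta]$, one has $((t-\mu)/\beta)^2=t^2+O(\eta\varepsilon^2)$. Therefore

$$\ln\frac{\beta^{-1}\psi_d((t-\mu)/\beta)}{\psi_n(t)}=O(n\eta\varepsilon^2+N\eta^2)+o(1)=o(1).$$

Uniformly over good records of either kind, it follows that

$$P_0(X\in J\mid\text{record})=(1+o(1))\int_J\psi_n. \tag{17}$$

Define a probability measure $P_1$ by its density with respect to $P_0$. The density is $1_{\{X\in J\}}/P_0(X\in J\mid\mathcal A)$ when $\mathcal A$ is good, and $1$ otherwise. It depends only on $U$, so under $P_1$ the problem is still independent of the algorithm's random choices. Conditioning on $\mathcal T$ and using (17) gives

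$$P_1(E)\ge(1-o(1))\big(P_0(E)-4n^{-9}\big). \tag{18}$$

*The alteration reverses the sign.* A matrix $\tilde U$ with law $P_1$ can be built from a matrix $U$ with law $P_0$. If $\mathcal A$ is not good, take $\tilde U=U$. Otherwise let $V,W$ be the spaces of $\mathcal A$, and put

$$\omega=\frac{U(a-\Pi_Va)}{\|a-\Pi_Va\|},\qquad \hat c=\frac{c-\Pi_Wc}{\|c-\Pi_Wc\|}.$$

Given $\mathcal A$, the vector $\omega$ is uniform on the unit sphere of $H\cap W^\perp$, and $X=\mu+\beta\,\hat c^t\omega$. Draw $\xi$ from the law of $\hat c^t\omega$ given $\mathcal A$ and $X\in J$, conditionally independently of $U$. Then $-3\eta\le\xi\le-\eta/2$. Let $\omega_0$ be the normalized component of $\omega$ orthogonal to $\hat c$. Let $Q$ be the rotation of the plane of $\omega$ and $\hat c$ for which

$$Q\omega=\sqrt{1-\xi^2}\,\omega_0+\xi\hat c,$$

extended by the identity on the orthogonal complement. Set $\tilde U=QU$.

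Since $Q$ fixes $\mathbf 1$ and $W$, the record $\mathcal A$ is unchanged. Given $\mathcal A$, the direction $\omega_0$ is uniform and independent of $\hat c^t\omega$, so $Q\omega$ has the required conditional law. By (H), the remaining part of $\tilde U$ is a uniform isometry between the remaining orthogonal complements. Thus $\tilde U$ has law $P_1$.

Suppose that $\mathcal A$ is good and $U$ satisfies (15), which has probability $1-O(n^{-6})$. Distinct members of the family $\{U^kg,\ U^ke:|k|\le L\}$ then have inner products at most $\varepsilon$ in magnitude. In Euclidean norm,

$$\omega=U^{s+1}g+O(\varepsilon),\qquad \hat c=U^{s-N}e+O(\varepsilon).$$

So $Q$ moves every member of the family other than these two by $O(\varepsilon)$, while

$$QU^{s+1}g=\sqrt{1-\xi^2}\,U^{s+1}g+\xi U^{s-N}e+O(\varepsilon).$$

Induction on $k$ now gives

$$\tilde U^kg=U^kg\qquad(0\le k\le s),$$

$$\tilde U^kg=\sqrt{1-\xi^2}\,U^kg+\xi U^{k-N-1}e+O(k\varepsilon)\qquad(s<k\le L),$$

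$$\tilde U^ke=U^ke+O(k\varepsilon)\qquad(1\le k\le L).$$

Every member of the family except $e$ has maximum norm at most $\varepsilon$. Hence, for $D=\theta\tilde U$, the vector (14) and the vector $p=(I-D)^{-1}De_j$ satisfy

$$\|u-\mathbf 1-\gamma\xi\theta^{N+1}e_j\|_\infty=O(1/\ell),\qquad \|p\|_\infty=O(\varepsilon).$$

Since $\gamma\eta\theta^{N+1}=\sqrt n\,\theta^{N+1}\ell^{-11}=\Theta(N)$, the component $u_j$ is negative and of order $N$. All other components are $1+o(1)$. Put

$$\lambda=\frac{-2u_j}{1+2p_j},\qquad z=u+\lambda p .$$

Then $z_j=-\lambda/2<0$. The other components are positive, because $N\varepsilon\to0$. So $|z|=z+\lambda e_j$, and the identity $(I-D)z=b+\lambda De_j$ shows that $z$ solves (2).

Thus $P_1(z_j^*<0)\ge1-O(n^{-6})$. By (16) and (18), the algorithm fails under $P_1$ with probability at least $1/(3n(N+1))$. By averaging, in either of the two cases considered above there is a fixed problem, with $D=\theta U$ and $U$ orthogonal, on which the failure probability is at least

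$$\frac1{3n(N+1)}=\Theta(N^{-25}\theta^{2N}). \tag{19}$$

*Symmetric matrices.* For such a problem, form the following rotated version of the usual symmetric dilation:

$$\hat D=\frac12\begin{bmatrix}D+D^t&D-D^t\\ D^t-D&-D-D^t\end{bmatrix},\qquad \hat b=\begin{bmatrix}b\\-b\end{bmatrix}.$$

The matrix $\hat D$ is symmetric. It sends $(v,v)$ to $(Dv,-Dv)$, and $(v,-v)$ to $(D^tv,D^tv)$. Hence $\hat D^2=\theta^2I$, and the solution of (2) for $\hat D,\hat b$ is $(z^*,-z^*)$.

Every function of $\hat D$ is a linear combination of $I$ and $\hat D$, so a spectral query costs two products. The input $\hat q=-2(I-\hat D)\hat b/(1-\theta^2)$ is obtained from $q$ with two more. An algorithm using $N$ spectral queries therefore yields an algorithm for the preceding problems using $2N+2$ products. By (19), it fails with probability at least $\Theta(N^{-25}\theta^{4N})$ on a symmetric problem of order $\Theta(N^{24}\theta^{-4N})$.

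*Larger orders.* To pass from order $k$ to any order $m\ge k$, choose a nonnegative $m\times k$ matrix $B$ with orthonormal columns and exactly one positive entry in each row. Replace $D$ and $q$ by $BDB^t$ and $Bq$. Symmetry and the norm bound are preserved. Since $|Bz|=B|z|$, the new solution is $Bz^*$, and each of its components is a positive multiple of a known component of $z^*$. Each query to the new problem is simulated by one query to the old one. The lower bounds thus extend to all larger orders, and a) and b) follow for large $N$.

Q.E.D.

**Corollary 2.**

Fix $\theta$. As $\delta\to0$, the least number of products with which failure probability at most $\delta$ can be guaranteed on $\mathcal G(m,\theta)$ for all $m$ is

$$(1+o(1))\,\frac{\ln(1/\delta)}{2\ln(1/\theta)} .$$

**Proof:**

By Theorem 1c), $\theta^{2N}\le\delta$ is sufficient. By Theorem 4a), applied with $\max(N,N_0)$ products, a sufficient $N$ must tend to infinity as $\delta\to0$ and satisfy $N^{-26}\theta^{2N}\le\delta$.

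Q.E.D.

## 6. CONCLUSIONS.

The factor $\sqrt m$ in (1) enters the analysis of the modulus algorithm through a comparison of two norms, but it reflects a real cost. For fixed $\theta$, no deterministic extrapolation, choice of scalar shifts, or selection rule can shorten the first cycle by more than a bounded number of queries in the worst case. This applies equally to block algorithms, since they must fix at least one variable. When failure is tolerated and the matrix may be nonsymmetric, plain fixed point iteration followed by a random choice of component attains the optimal exponent.

The lower bounds concern one cycle, and do not assert that the costs of successive cycles add. They do not cover methods that read or split the entries of $M$. Theorem 3 is informative only when $\kappa$ is at most a constant multiple of $m$. For randomized algorithms on symmetric matrices of large order, the best failure probability has been placed only between $\theta^{(4+o(1))N}$ and $\theta^{2N}$, and its exact exponent remains open.
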